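\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={6.0in,9.0in},centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Yo}{Y_{\mathrm o}}
\newcommand{\Ye}{Y_{\mathrm e}}

\title{On the discrete Laplacian on complex stretched grids: isospectral contours, exact eigenvalues, and absorption at prescribed wave numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet eigenvalues of the one-dimensional Laplacian on a complex contour depend only on the end points. This paper asks how much of the contour is determined by the eigenvalues of the Shortley-Weller discretization, when arbitrary complex mesh widths are allowed. We prove that a generic spectrum belongs to exactly $N!$ grids with $N$ cells and given distinct end points. The spectrum of a grid with stretching angles in $[0,\pi/2)$ belongs to at most $N!$ of them. For every $N\geq2$, some complex grid reproduces the first $N-1$ continuous eigenvalues exactly. For almost every choice of $m$ propagating wave numbers, exactly $(m+1)!$ complex layers of $m$ cells terminate a uniform grid without reflection at these wave numbers.
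\end{abstract}

\section{Introduction}

Wave problems in acoustics, electromagnetics and quantum scattering are usually posed on unbounded domains. A standard way to truncate them is to continue the coordinate into the complex plane, where outgoing waves decay. This is the principle of \emph{exterior complex scaling} (ECS) \cite{S79} and of the \emph{perfectly matched layer} \cite{B94,CW94}. For the continuous equation the shape of the contour is irrelevant. On every contour from $0$ to $R_z\neq0$, the negative Laplacian has the Dirichlet eigenvalues $(j\pi/R_z)^2$.

Discretization destroys this invariance. Reps, Vanroose and bin Zubair \cite{RVZ10} applied the three-point Shortley-Weller formula \cite{SW38} on a contour with one corner and found a pitchfork-shaped spectrum. Only the smallest eigenvalues follow the continuous ones, up to a branch point that was estimated in \cite{RV12}. Since the discrete operator feels the contour, it is natural to ask for the converse. Can one hear the shape of the grid? And can the shape alone be chosen to give exact eigenvalues, or to remove the reflections?

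Much is known when the scheme may be changed too. A chain with independent masses and springs can be given any simple positive spectrum \cite{G04,LC11}. The optimal grids of Druskin and coworkers \cite{DK99,ADGK03,DGK16} treat the $m$ primal and $m$ dual steps of a staggered scheme as independent. A Stieltjes continued fraction then turns a rational interpolant in $2m$ points into a layer, with near-optimal convergence. Guddati and Lim \cite{GL06} use midpoint-integrated elements, whose reflection coefficient is a product over the cells. Chern \cite{C19} removes the interface reflection by modifying the difference equations. In the Shortley-Weller formula every dual step is the average of two primal steps, so these constructions do not apply. For a fixed scheme, the layer profile is usually optimized numerically \cite{CM98}.

The closest counting result is due to Friedland \cite{F77}: exactly $n!$ complex diagonal perturbations give an $n\times n$ matrix a prescribed generic spectrum. See \cite{CFK26} for recent work on that problem. Its equations have degrees $1,\dots,n$ and no solutions at infinity, so $n!$ is their B\'ezout number. The equations for a grid of $N$ cells have degrees $1,3,\dots,2N-1$, and they do have solutions at infinity. We know of no earlier study of this system.

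The aim of this paper is to show that the count is nevertheless a factorial. With fixed distinct end points, a generic spectrum belongs to exactly $N!$ complex grids, and no grid with stretching angles in $[0,\pi/2)$ can be deformed isospectrally. Almost every set of $m$ propagating wave numbers is absorbed without reflection by exactly $(m+1)!$ layers of $m$ cells. We also treat data that are not generic. In particular, for every $N\geq2$ there is a complex grid all of whose eigenvalues are exact. The contours may double back, and we give open sets of data for which contours without this feature exist. The counts rest on a description of what remains of a grid when some of its points escape to infinity.

Section~\ref{sec:grids} introduces the grids and their transfer matrices. Section~\ref{sec:limits} contains four lemmas on degenerating grids. They are used to count isospectral grids in Section~\ref{sec:iso} and reflectionless layers in Section~\ref{sec:layers}. Section~\ref{sec:given} deals with prescribed data, including the exact eigenvalues.

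\section{Complex stretched grids}\label{sec:grids}

For $h=(h_1,\dots,h_N)\in\C^N$ put $z_j=h_1+\dots+h_j$, $z_0=0$, $R_z=z_N$ and
\[
\Pi(h)=\prod_{j=1}^{N}h_j\prod_{j=1}^{N-1}(h_j+h_{j+1}).
\]

\begin{defn}[Grid]
The vector $h$ is a \emph{grid} from $0$ to $R_z$ if $\Pi(h)\neq0$. Its Shortley-Weller Laplacian is
\begin{equation}\label{eq:SW}
(L_hu)_j=\frac{2}{h_j+h_{j+1}}\left(\frac{u_{j+1}-u_j}{h_{j+1}}-\frac{u_j-u_{j-1}}{h_j}\right),\qquad 0<j<N,
\end{equation}
with $u_0=u_N=0$. Its \emph{spectrum} consists of the $N-1$ eigenvalues of $-L_h$, with algebraic multiplicity.
\end{defn}

Write $\lambda=-2s$. The equation $-L_hu=\lambda u$ at the point $z_j$ says that the two expressions
\begin{equation}\label{eq:w}
w_j=\frac{u_j-u_{j+1}}{h_{j+1}}+sh_{j+1}u_j,\qquad w_j=\frac{u_{j-1}-u_j}{h_j}-sh_ju_j
\end{equation}
agree. At an end point we define $w_j$ by the expression that is available. Then $(u_{j-1},w_{j-1})^T=T(h_j)(u_j,w_j)^T$, where
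\[
D(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad K(p)=\begin{pmatrix}1&0\\p&1\end{pmatrix},
\]
\[
T(a)=K(as)D(a)K(as)=\begin{pmatrix}1+a^2s&a\\2as+a^3s^2&1+a^2s\end{pmatrix}.
\]
This is the leapfrog matrix, whose products are familiar from the theory of splitting methods \cite{BCM08}. Note that $T(0)=I$ and $T(a)T(-a)=I$.

For every $h\in\C^N$ define
\[
M_{i,j}=T(h_{i+1})\cdots T(h_j),\qquad (P_h,Q_h)^T=M_{0,N}e_2,
\]
where $e_1,e_2$ are the unit vectors. The polynomials $P_h$ and $Q_h$ have degree at most $N-1$ and $N$, with top terms $\Pi(h)s^{N-1}$ and $h_1\Pi(h)s^N$. Also $P_h(0)=R_z$. For a grid, the recurrence for tridiagonal determinants gives $P_h=\Pi(h)\det(sI-\frac12L_h)$. Hence, for nonzero $R_z$ and $\lambda_j$, the vector $h$ is a grid from $0$ to $R_z$ with spectrum $\lambda_1,\dots,\lambda_{N-1}$ if and only if
\begin{equation}\label{eq:inverse}
P_h(s)=R_z\prod_{j=1}^{N-1}\left(1+\frac{2s}{\lambda_j}\right).
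\end{equation}

The link between primal and dual steps leaves a trace in the lowest coefficients of every $M_{i,j}$. With $z=z_j-z_i$ and some $\omega\in\C$,
\begin{equation}\label{eq:low}
M_{i,j}=\begin{pmatrix}1+z^2s+\Oh(s^2)&z+\omega s+\Oh(s^2)\\ 2zs+(z^3-\omega)s^2+\Oh(s^3)&1+z^2s+\Oh(s^2)\end{pmatrix}.
\end{equation}
Indeed, $I$ has this form, and right multiplication by $T(a)$ preserves it, with $(z,\omega)$ replaced by $(z+a,\omega+za(z+a))$.

\begin{rem}[Standard tools]\label{rem:tools}
\emph{Generic} means outside the zero set of a nonzero polynomial. A solution of a square system is \emph{simple} if the Jacobian is invertible there. We use the following facts \cite{M76,GH78}. Polynomial images of constructible sets are constructible (Chevalley). A constructible set that contains a ball contains the generic points. An infinite constructible subset of an irreducible curve has finite complement. A holomorphic map between open sets of equal dimension is open at every isolated point of a fiber, and it has invertible Jacobian if it is injective.

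Suppose that a square polynomial system depends polynomially on a parameter. Suppose that at one parameter value it has exactly $n$ solutions, all simple, and that the solutions stay bounded as the parameter tends to this value. By the implicit function theorem it has exactly $n$ solutions, all simple, at nearby values. This condition is constructible, so it holds generically.
\end{rem}

\section{Analysis of degenerating grids}\label{sec:limits}

To apply Remark~\ref{rem:tools} we must keep grids from escaping to infinity. Bounded data do not suffice. For example,
\[
T(a)\,T(-a+ca^{-4})\to K(cs^3)\qquad\text{as }a\to\infty .
\]
We call a matrix $K(p)$, with $p$ a polynomial divisible by $s^3$, a \emph{defect}. Lemma~\ref{lem:align} is a general fact on unbounded products. Lemma~\ref{lem:blocks} shows that an escaping grid leaves only defects and a scalar factor behind. Lemma~\ref{lem:count} shows that every defect costs one free parameter. Lemma~\ref{lem:two} adapts this to two Dirichlet ends.

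In this section all objects depend on a suppressed sequence index. The norm $\|\cdot\|$ is the largest modulus of a coefficient. We pass to subsequences without comment, so that each quantity either converges or tends to infinity in norm. A column $x$ \emph{aligns with} $e\in\{e_1,e_2\}$ if $x/\|x\|\to ge$ for a polynomial $g\neq0$. An \emph{elementary factor} is a matrix $D(a)$ or $K(as)$ with $a\in\C$, whose type $D$ or $K$ is constant along the sequence.

\begin{lem}\label{lem:align}
Let $W_i=X_1\cdots X_i$, $0\le i\le l$, be the partial products of $l\geq1$ elementary factors, with $\|W_i\|\to\infty$ for $0<i<l$. Put $e=e_1$ if $X_1$ has type $D$, and $e=e_2$ otherwise. If $X_l$ has type $D$, the first column of $W_l$ aligns with $e$. If it has type $K$, the second column does. If also $\|W_l\|\to\infty$, both columns do.
\end{lem}
\begin{proof}
Right multiplication by type $D$ preserves the first column, and type $K$ preserves the second. So the column preserved by $X_1$ is $e$. Each $W_i$ has determinant $1$, and its diagonal entries equal $1$ at $s=0$. Its columns $x,x'$ therefore have norm at least $1$. If $\|W_i\|\to\infty$, then
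\[
\det\left(\frac{x}{\|x\|},\frac{x'}{\|x'\|}\right)=\frac1{\|x\|\,\|x'\|}\to0 .
\]
Thus, if one column aligns with $e$, both do, and so does the column preserved by $X_{i+1}$. The claim follows by induction.
\end{proof}

A \emph{block} is either a single cell whose width converges, or a run of two or more consecutive cells whose transfer matrix converges to a defect.

\begin{lem}\label{lem:blocks}
For every sequence of vectors $h\in\C^N$ there is an index $0\le b\le N$ such that the cells $1,\dots,b$ split into blocks, and $x=M_{b,N}e_2$ satisfies
\[
x/\|x\|\to ge_2,\qquad g\neq0,\qquad g(0)g'(0)=0 .
\]
If $x$ is bounded, its limit has the form $(1+\Oh(s^2))e_2$. If $b=N-1$, then $g$ is a constant multiple of $s$.
\end{lem}
\begin{proof}
Write $M_{0,N}$ as a product of $3N$ elementary factors. Call an index $j$ \emph{tame} if $M_{0,j}$ converges. The two partial products that end inside cell $j$ are $M_{0,j-1}K(h_js)$ and $M_{0,j}K(-h_js)$. By \eqref{eq:low}, their $(1,2)$ entries at $s=0$ are $z_{j-1}$ and $z_j$. In both, the coefficient of $s$ in the $(2,1)$ entry is $z_{j-1}+z_j$. So if either product is bounded, then $h_j$ is bounded and both $j-1$ and $j$ are tame.

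Let $i<j$ be consecutive tame indices. Then $M_{i,j}=M_{0,i}^{-1}M_{0,j}$ converges. If $j=i+1$, the width $h_j$ converges. Otherwise all proper nonempty partial products of $M_{i,j}$ tend to infinity. The first and last factors have type $K$, so by Lemma~\ref{lem:align} the limit is lower triangular. Its diagonal entries are polynomials with product $1$ and value $1$ at $s=0$. Hence the limit is some $K(p)$. In \eqref{eq:low} we now have $z\to0$ and $\omega\to0$, so $s^3$ divides $p$.

Let $b$ be the last tame index. If $b=N$, then $x=e_2$. Otherwise all nonempty partial products of $M_{b,N}$ tend to infinity, and $x$ aligns with $e_2$. By \eqref{eq:low},
\[
x=\big(z+\Oh(s),\;1+z^2s+\Oh(s^2)\big)^T .
\]
If $\|x\|\to\infty$, this gives $g(0)=0$. If $x$ is bounded, then $z\to0$ and the limit is $(1+\Oh(s^2))e_2$. Finally, if $b=N-1$, then $h_N\to\infty$ and $x=(h_N,1+h_N^2s)^T$.
\end{proof}

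The limit $W$ of the transfer matrix of a succession of blocks is a product of matrices $T(a)$ and defects. Delete the factors $T(0)$, merge adjacent defects and cancel adjacent pairs $T(a)T(-a)$, as long as possible. This gives
\begin{equation}\label{eq:reduced}
W=K(p_0)T(a_1)K(p_1)\cdots T(a_r)K(p_r),
\end{equation}
where $s^3\mid p_i$, all $a_i\neq0$, and $p_i\ne0$ or $a_i+a_{i+1}\neq0$ for $0<i<r$. At least $r$ of the original blocks are single cells.

\begin{lem}\label{lem:count}
Let $(U,V)^T=We_2$ with $W$ as in \eqref{eq:reduced} and $r\geq1$. Put $d_i=\max(1,\deg p_i)$. Then
\[
\deg U=d_1+\dots+d_{r-1},\qquad \deg V=d_0+\deg U .
\]
If $p_0=0$, the leading coefficient of $V$ is $a_1$ times that of $U$. For fixed $r$ and $d_i$,
\begin{itemize}
\item[(i)] $U$ depends polynomially on $1+\deg U-\#\{0<i<r:p_i\neq0\}$ parameters;
\item[(ii)] $(U,V)$ depends polynomially on $\deg V-\#\{0\le i<r:p_i\neq0\}$ parameters.
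\end{itemize}
Statement (ii) also holds for $r=0$, where $(U,V)=(0,1)$.
\end{lem}
\begin{proof}
Put $a_0=0$ and $q_i=p_i+(a_i+a_{i+1})s$ for $0\le i<r$. Then $\deg q_i=d_i\geq1$ and
\[
We_2=K(q_0)D(a_1)K(q_1)\cdots K(q_{r-1})D(a_r)e_2 .
\]
Multiplying from the right, we see that $U$ has the leading term of $a_1q_1\cdots q_{r-1}a_r$, and $V$ has that of $q_0U$. The parameters are the $r$ numbers $a_i$ and the $d_i-2$ coefficients of each nonzero $p_i$ that occurs. A nonzero $p_i$ thus adds $d_i-1$ to the degree but only $d_i-2$ parameters.
\end{proof}

\begin{lem}\label{lem:two}
Suppose that $P_h\to\bar P$ with $\bar P(0)\neq0$. Then there are $0\le a<b\le N$ such that the cells $a+1,\dots,b$ split into blocks, and
\[
\bar P=g\,e_1^TWe_2,\qquad W=\lim M_{a,b},
\]
with a polynomial $g=1+\Oh(s^2)$.
\end{lem}
\begin{proof}
We first find a grid point from which both halves of the grid look bounded. Write $M_{0,N}=X_1\cdots X_{3N}$ in elementary factors. Let $i\geq0$ be the last index for which the row $(\alpha,\beta)=e_1^TX_1\cdots X_i$ is bounded. Put $y=X_{i+1}\cdots X_{3N}e_2$, so that
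\[
P_h=\alpha y_1+\beta y_2,\qquad \alpha(0)=y_2(0)=1 .
\]
We claim that $y$ is bounded. This is clear if $i=3N$. Otherwise all nonempty partial products of $X_{i+1}\cdots X_{3N}$ tend to infinity, by the choice of $i$, and Lemma~\ref{lem:align} applies. If $X_{i+1}$ has type $D$, or if it has type $K$ and $\lim\beta\neq0$, then $P_h/\|y\|$ has a nonzero limit and the claim follows.

It remains to exclude that $X_{i+1}$ has type $K$ and $\delta=\|\beta\|\to0$. Here $\delta\neq0$, since otherwise $X_{i+1}$ would leave the row unchanged. Let $S=\operatorname{diag}(1,\delta)$. Conjugation by $S$ maps each elementary factor to one of the same type. The row $(\alpha,\beta/\delta)$ is bounded, while for $l>i$
\[
(\alpha,\beta/\delta)\,SX_{i+1}\cdots X_lS^{-1}=e_1^TX_1\cdots X_lS^{-1}
\]
tends to infinity. So Lemma~\ref{lem:align} applies to the conjugated factors, and $Sy$ aligns with $e_2$. Now $P_h=(\alpha,\beta/\delta)Sy$ and $\lim\beta/\delta\neq0$. Hence $Sy$ is bounded, and therefore $y_1\to0$. But then $P_h(0)=y_1(0)+\beta(0)\to0$, a contradiction. This proves the claim.

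We have $X_1\cdots X_i=M_{0,j}K(ts)$ for some $j$ and some scalar $t$. The numbers $z=z_j=\beta(0)$ and $z'=z_N-z_j=y_1(0)$ are bounded. By \eqref{eq:low},
\[
\alpha'(0)=z(z+t),\qquad y_2'(0)=z'(z'-t).
\]
So $t(z+z')=tP_h(0)$ is bounded, and hence $t$ is bounded. Consequently $e_1^TM_{0,j}$ and $M_{j,N}e_2$ are bounded.

Apply Lemma~\ref{lem:blocks} to $(h_{j+1},\dots,h_N)$. The cells $j+1,\dots,b$ split into blocks. The vector $M_{b,N}e_2=M_{j,b}^{-1}M_{j,N}e_2$ is bounded, so it tends to $g_+e_2$ with $g_+=1+\Oh(s^2)$. Exchanging the diagonal entries of $2\times2$ matrices reverses products, and it fixes every $T(a)$ and $K(p)$. The same argument for $(h_j,\dots,h_1)$ therefore splits the cells $a+1,\dots,j$ into blocks, with $e_1^TM_{0,a}\to g_-e_1^T$ and $g_-=1+\Oh(s^2)$. Take $g=g_-g_+$. Since $\bar P\neq0$, we have $a<b$.
\end{proof}

\section{Isospectral grids}\label{sec:iso}

We count the solutions of \eqref{eq:inverse} by sending one eigenvalue to infinity. The lemmas above show that, for generic data, this can only happen by the collapse of one of the $N$ cells.

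\begin{thm}\label{thm:iso}
Let $N\geq2$ and $R_z\neq0$. Consider the grids of $N$ cells from $0$ to $R_z$ with given nonzero eigenvalues $\lambda_1,\dots,\lambda_{N-1}$.
\begin{itemize}
\item[(a)] For generic eigenvalues there are exactly $N!$ such grids.
\item[(b)] If $\sum_{j\in J}1/\lambda_j\neq0$ for every nonempty index set $J$, there are at most $N!$.
\item[(c)] If $R_z>0$, there is a nonempty open set of positive spectra for which there are exactly $N!$ grids, all with positive mesh widths. Each ordering of $h_1,\dots,h_N$ by size occurs once.
\end{itemize}
\end{thm}
\begin{proof}
Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, and let $F_N:\C^N\to\mathcal P_{N-1}$ be the map $h\mapsto P_h$. Since $P_{ch}(s)=cP_h(c^2s)$, we may let $R_z$ vary in (a) and (c).

(a) We show by induction that a generic polynomial has exactly $N!$ preimages, all simple. The map $F_1$ is the identity. For $N\geq2$, fix a generic $\bar P\in\mathcal P_{N-2}$ and regard it as a point of $\mathcal P_{N-1}$. We verify the hypotheses of Remark~\ref{rem:tools} there.

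If $P_h=\bar P$, then $\Pi(h)=0$. A relation $h_j+h_{j+1}=0$ would cancel two cells and give $\deg P_h<N-2$. So some $h_j$ is zero, and deleting it leaves one of the $(N-1)!$ grids in $F_{N-1}^{-1}(\bar P)$. Conversely, a zero can be inserted in $N$ places in each of these grids. This gives exactly $N!$ preimages. At each of them, $h_j$ is the only linear factor of $\Pi$ that vanishes. The differential of the top coefficient is therefore a nonzero multiple of $dh_j$. On the hyperplane $h_j=0$, the map $F_N$ equals $F_{N-1}$. So these preimages are simple.

Now let $P_h\to\bar P$. By Lemma~\ref{lem:two}, $\bar P=gU$ with $U$ as in Lemma~\ref{lem:count}. If $g\neq1$, it has $\deg g-1$ free coefficients. Let $\nu$ be the number of nonzero polynomials among $p_1,\dots,p_{r-1}$, increased by one if $g\neq1$. Then $\bar P$ belongs to one of finitely many polynomial families, with $N-1-\nu$ parameters. As $\bar P$ is generic in a space of dimension $N-1$, we get $\nu=0$, and so $r=N-1$. Thus at least $N-1$ mesh widths converge. The sum $P_h(0)$ of all $N$ widths converges too. So every such sequence has a convergent subsequence, and Remark~\ref{rem:tools} applies.

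(b) Apply Lemma~\ref{lem:two} to any sequence of solutions of \eqref{eq:inverse}. The factor $g$ equals $\prod_{j\in J}(1+2s/\lambda_j)$ for some $J$. Since $g'(0)=0$, the set $J$ is empty. Then $N-1=\deg e_1^TWe_2\le b-a-1$, so $a=0$ and $b=N$. Hence the matrices $M_{0,N}$ of all solutions form a bounded set. This set is constructible, and therefore finite.

The matrix $M_{0,N}$ determines the grid. Indeed, $h_1$ is the ratio of the leading coefficients of $Q_h$ and $P_h$, and we can remove $T(h_1)$ and repeat. So the fiber is finite, and $F_N$ is open at each of its points. A nearby generic fiber has at least as many points, and (a) gives the bound.

(c) We argue by induction, with open sets of real polynomials that are positive at $0$ and have simple negative zeros. For $N=1$ take the positive constants. The set for $N-1$ contains a generic $\bar P$. Let $P$ be real and close to $(1+\varepsilon s)\bar P$, with $\varepsilon>0$ small. By the proof of (a), $P$ has one preimage near each of the $N!$ real preimages of $\bar P$, and no others. By uniqueness these are real. The inserted width is the smallest in modulus. It is positive, because $\Pi(h)$ and all its other factors are positive. Inserting a smallest entry in every place of every ordering of $N-1$ entries gives each ordering of $N$ entries once.
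\end{proof}

\begin{rem}[Rigidity of ECS grids]
Suppose that $0\le\arg h_j\le\theta<\pi/2$ for all $j$, as for the sharp and the gradually rotated ECS contours of \cite{RVZ10}. For an eigenpair, summation by parts gives
\[
\lambda\sum_{j=1}^{N-1}\frac{h_j+h_{j+1}}2|u_j|^2=\sum_{j=1}^N\frac{|u_j-u_{j-1}|^2}{h_j}.
\]
So every $1/\lambda$ lies in the sector $0\le\arg\le2\theta<\pi$, and (b) applies. At most $N!-1$ other complex grids have the same end points and spectrum. In the continuous problem, all contours with these end points do.
\end{rem}

\section{Reflectionless layers}\label{sec:layers}

We now attach cells $h=(h_1,\dots,h_m)$ to the uniform half-line $z_j=jh_0$, $j\le0$, with $h_0>0$. We call $h$ a \emph{layer} if $(h_0+h_1)\Pi(h)\neq0$. A propagating wave number $0<k<2/h_0$ corresponds to the outgoing wave
\[
u_j=\zeta^j\quad(j\le0),\qquad \zeta=e^{\imath\xi},\qquad kh_0=2\sin(\xi/2),\qquad 0<\xi<\pi .
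\]

\begin{defn}[Reflectionless layer]
A layer is \emph{reflectionless at $k$} if this wave extends to a solution of $-L_hu=k^2u$ at all points $j<m$, with $u_m=0$.
\end{defn}

The definition takes both the interface and the truncation into account. Put $s=-k^2/2$. By \eqref{eq:w} the outgoing wave has $w_0=fu_0$, where
\begin{equation}\label{eq:sf}
s=\frac{(\zeta-1)^2}{2h_0^2\zeta},\qquad f=\frac{1-\zeta^2}{2h_0\zeta},\qquad f^2=2s+h_0^2s^2 .
\end{equation}
The polynomials $P_h$ and $Q_h$ have no common zero, since $\det M_{0,m}=1$. So a layer is reflectionless at $k$ exactly when
\begin{equation}\label{eq:match}
Q_h(s)-fP_h(s)=0 .
\end{equation}

\begin{thm}\label{thm:layers}
Let $m\geq1$ and $h_0>0$.
\begin{itemize}
\item[(a)] For almost every $(k_1,\dots,k_m)\in(0,2/h_0)^m$, exactly $(m+1)!$ layers of $m$ cells are reflectionless at all $k_i$. For almost every choice of $m+1$ wave numbers there is no such layer.
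\item[(b)] For every $0<\varepsilon<1$ there is a nonempty open set of tuples $k_1>\dots>k_m$ for which a layer, reflectionless at all $k_i$, satisfies $|k_jh_j-(1+\imath)|<\varepsilon$ for $1\le j\le m$.
\end{itemize}
\end{thm}
\begin{proof}
(a) Scale so that $h_0=1$, and let $\zeta\neq0$ be complex in \eqref{eq:sf}. For a nonzero pair of polynomials $(U,V)$, the Laurent polynomial $V(s)-fU(s)$ in $\zeta$ is nonzero, because $\zeta\mapsto1/\zeta$ fixes $s$ and changes the sign of $f$. So it has finitely many zeros, which we call the zeros of the pair. Counting dimensions, we obtain:
\begin{quote}
($*$) In a polynomial family of nonzero pairs with fewer than $l$ parameters, no member vanishes at all entries of a generic tuple $(\zeta_1,\dots,\zeta_l)$.
\end{quote}
A nonzero polynomial vanishes only on a null subset of the unit torus, so it suffices to treat generic complex $\zeta_i$. The statement on $m+1$ wave numbers follows from ($*$). Also by ($*$), for $m$ generic points every solution $h\in\C^m$ of \eqref{eq:match} satisfies $(h_1^2-1)\Pi(h)\neq0$. In particular, it is a layer.

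Put $G_h(\zeta)=\zeta^m(Q_h(s)-fP_h(s))$. This is a polynomial in $h$ and $\zeta$, with
\begin{equation}\label{eq:G0}
G_h(0)=2^{-m}(h_1-1)\Pi(h).
\end{equation}
We show by induction that the system $G_h(\zeta_1)=\dots=G_h(\zeta_m)=0$ generically has exactly $(m+1)!$ solutions, all simple. For $m=1$ it is the quadratic $sh_1^2-fh_1+1=0$, with discriminant $s^2-2s$. For $m\geq2$, fix generic $\zeta_1,\dots,\zeta_{m-1}$. We apply Remark~\ref{rem:tools} at $(\zeta_1,\dots,\zeta_{m-1},0)$.

Let $h$ solve the first $m-1$ equations. If $h_j+h_{j+1}=0$ for some $1\le j<m$, then $(P_h,Q_h)$ comes from $m-2$ cells, which ($*$) excludes. By \eqref{eq:G0}, the last equation thus means that some $h_j=0$ or that $h_1=1$. We have
\[
T(0)=I,\qquad (-f,1)\,T(1)=\zeta\,(-f,1).
\]
So in both cases the first $m-1$ equations are, up to nonzero factors, those of the vector $h'$ obtained by deleting that cell. There are $m!$ such $h'$, and they satisfy $(h_1'^2-1)\Pi(h')\neq0$. Each gives $m+1$ solutions: insert a zero in one of $m$ places, or put a $1$ in front. These $(m+1)!$ solutions are distinct. At each of them exactly one linear factor of \eqref{eq:G0} vanishes. On the corresponding hyperplane, the other equations have a simple solution by induction. So all these solutions are simple.

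It remains to bound a sequence of solutions whose parameters tend to $(\zeta_1,\dots,\zeta_{m-1},0)$. By Lemma~\ref{lem:blocks}, suitable multiples of $(P_h,Q_h)$ tend to $g\,(U,V)$, with $(U,V)$ as in Lemma~\ref{lem:count}. We may take $g$ monic. If $g\neq1$, the condition $g(0)g'(0)=0$ leaves $\deg g-1$ free coefficients. Put $d=\deg(gV)\le m$. Let $\nu$ be the number of nonzero polynomials among $p_0,\dots,p_{r-1}$, increased by one if $g\neq1$. Then the limit lies in a family with $d-\nu$ parameters.

If $d=m$, the equation at $\zeta=0$ says that $gU$ has degree $m-1$ and the same leading coefficient as $gV$. This forces $r\geq1$, $p_0=0$ and $a_1=1$, which removes one more parameter. So in every case the limit lies in one of finitely many families, with at most $\min(d,m-1)-\nu$ parameters. It vanishes at $\zeta_1,\dots,\zeta_{m-1}$. By ($*$) we get $\nu=0$ and $r=d\geq m-1$. Hence at least $m-1$ cells are single-cell blocks, and $b\geq m-1$ in Lemma~\ref{lem:blocks}. The case $b=m-1$ would give $g=s$, contrary to $\nu=0$. So the remaining cell is a block as well, and all widths converge.

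(b) Take a simple solution for $k_1,\dots,k_{m-1}$, starting from the empty layer. Append a cell $h_m=\eta/k$, where $k=k_m$ is small. At the old values $s_i=-k_i^2/2$,
\[
k^2T(\eta/k)e_2=(k\eta,\;k^2+s_i\eta^2)^T .
\]
After multiplication by $k^2$, the old equations therefore extend holomorphically to $k=0$. There they equal $s_i\eta^2$ times the equations for $m-1$ cells. At the new value $s=-k^2/2$ we have $T(\eta/k)e_2=(\eta/k,1-\eta^2/2)^T$ and $f=-\imath k\sqrt{1-k^2h_0^2/4}$. By \eqref{eq:low}, equation \eqref{eq:match} becomes
\[
1+\imath\eta-\eta^2/2+\Oh(k)=0,
\]
again holomorphic at $k=0$. It has the simple root $\eta=1+\imath$ there. The implicit function theorem gives a nearby simple solution for small $k>0$, and this persists under small changes of all $k_i$. Its widths lie in the open first quadrant, so it is a layer.
\end{proof}

For small $\varepsilon$ the layer in (b) is an ordinary ECS contour, with angles close to $\pi/4$. The proof produces it for widely separated wave numbers.

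\section{Prescribed eigenvalues and wave numbers}\label{sec:given}

A generic count says nothing about one particular spectrum, such as $(j\pi/R_z)^2$. To reach given data we leave a single length free. We solve the problem for extreme values of this length with a zigzag grid, and then continue algebraically.

For $c\in(\C\setminus\{0\})^n$ put
\[
Y(c)=(\Yo,\Ye)^T=X_1\cdots X_ne_2,\qquad
X_i=\begin{cases}D(c_is),&n-i\text{ even},\\K(c_is),&n-i\text{ odd}.\end{cases}
\]
Then $\Yo$ is odd, $\Ye$ is even, $\Ye(0)=1$, and $\Yo+\Ye$ has degree $n$. Euclid's algorithm recovers $c$ from $Y(c)$. So $c$ is a local holomorphic coordinate on the space of such pairs. We use two classical theorems \cite[Ch.~XV]{G59}.
\begin{itemize}
\item \emph{Routh.} If a real polynomial $p$ of degree $n$, with $p(0)=1$, has all its zeros in $\Re s<0$, then $p=\Yo+\Ye$ with all $c_i>0$.
\item \emph{Hermite-Biehler.} If $\kappa>0$ and $0<\alpha_1<\beta_1<\dots<\beta_{r-1}<\alpha_r$, then all zeros of $\prod_i(1+s^2/\alpha_i)+\kappa s\prod_i(1+s^2/\beta_i)$ lie in $\Re s<0$.
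\end{itemize}

\begin{lem}\label{lem:zigzag}
Let $c^0\in(\C\setminus\{0\})^{2r}$ have positive entries at the odd indices. There are vectors $h=h(\varepsilon,c)\in\C^{2r}$, defined for small $\varepsilon\neq0$ and $c$ near $c^0$, such that $(P_h/\varepsilon,Q_h)^T$ extends holomorphically to $\varepsilon=0$ with value $Y(c)$. If $r\geq1$, then $h_1=c_1/\varepsilon$.
\end{lem}
\begin{proof}
Write $M^\varepsilon=SMS^{-1}$ with $S=\operatorname{diag}(1,\varepsilon)$, so that $M_{0,2r}^\varepsilon e_2=(P_h/\varepsilon,Q_h)^T$. For two cells $t,t'$ with sum $\eta$,
\begin{equation}\label{eq:pair}
T(t)T(t')=K(ts)\begin{pmatrix}1+\eta ts&\eta(1+tt's)\\ \eta s&1+\eta t's\end{pmatrix}K(t's).
\end{equation}
Take $t=\ell/\varepsilon$ and $\eta=-a\varepsilon^3/\ell^2$, with $\ell\neq0$. Then $(T(t)T(t'))^\varepsilon$ is holomorphic at $\varepsilon=0$, with value $K(\ell s)D(as)K(-\ell s)$. Use $r$ such pairs, the $i$-th with $\ell=c_1+c_3+\dots+c_{2i-1}$ and $a=c_{2i}$. The last factor $K$ fixes $e_2$, so the product gives $Y(c)$.
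\end{proof}

\begin{thm}\label{thm:exact}
Let $N\geq2$.
\begin{itemize}
\item[(a)] Let the multiset $\lambda_1,\dots,\lambda_{N-1}$ lie in $\Re\lambda>0$ and be closed under conjugation. For all but finitely many $R_z\in\C$, it is the spectrum of a grid of $N$ cells from $0$ to $R_z$.
\item[(b)] For every $R_z\neq0$ there is a complex grid of $N$ cells from $0$ to $R_z$ whose spectrum is exactly $(j\pi/R_z)^2$, $1\le j\le N-1$.
\end{itemize}
\end{thm}
\begin{proof}
(a) Put $n=N-1$ and $p=\prod_j(1+2s/\lambda_j)$. By Routh's theorem, $p=\Yo+\Ye$ for a positive vector $c^0$. Let $c$ vary near $c^0$, and let $\gamma$ vary near $1$.

If $n$ is even, put one cell $\gamma\varepsilon$ in front of the zigzag of Lemma~\ref{lem:zigzag}. Its conjugated matrix equals $D(\gamma)$ at $\varepsilon=0$. If $n$ is odd, take the zigzag for $(c_2,\dots,c_n)$, and put the two cells $t$ and $-t+\gamma\varepsilon$ in front, with $t=\imath\sqrt{c_1/\gamma}$. By \eqref{eq:pair}, their conjugated matrix equals $D(\gamma)D(c_1s)$ at $\varepsilon=0$.

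In both cases we have $N$ cells, and $P_h/\varepsilon$ extends holomorphically to $\varepsilon=0$ with value $\Yo+\gamma\Ye$. The map $(\gamma,c)\mapsto\Yo+\gamma\Ye\in\mathcal P_n$ is injective, so its Jacobian is invertible. By the implicit function theorem, $P_h=\varepsilon p$ is solvable for all small $\varepsilon\neq0$. The set of $R_z$ for which $P_h=R_zp$ is solvable is thus infinite. It is constructible, so its complement is finite.

(b) Take $\lambda_j=j^2$. Then $p$ has rational coefficients, so the finite exceptional set is invariant under all field automorphisms of $\C$. It therefore consists of algebraic numbers. Since $\pi$ is transcendental, some grid from $0$ to $\pi$ has the spectrum $1,4,\dots,(N-1)^2$. Multiply its widths by $R_z/\pi$.
\end{proof}

\begin{rem}[Three cells]
Let $N=3$, $\tau=\lambda_1+\lambda_2\neq0$ and $x=h_2$. Equation \eqref{eq:inverse} reduces to $h_1+h_3=R_z-x$, $h_1h_3=2(R_z-x)/(\tau x)$ and
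\[
\lambda_1\lambda_2(R_z-x)\big(2(R_z-x)+\tau R_zx^2\big)=2\tau^2R_zx .
\]
The three roots and the two orders of $h_1,h_3$ give the $3!$ grids of Theorem~\ref{thm:iso}. For $R_z=\pi$ and the exact eigenvalues $1$ and $4$, one of them is $h\approx(1.012,\,1.855,\,0.274)$.
\end{rem}

For layers, the free length is the interior mesh width.

\begin{thm}\label{thm:given}
Let $m$ be even and $0<k_1<\dots<k_m$. For all but finitely many $h_0\in(0,2/k_m)$ there is a layer of $m$ cells that is reflectionless at every $k_i$.
\end{thm}
\begin{proof}
Put $m=2r$ and $s_i=-k_i^2/2$. Consider the curve of points $(h_0,f_1,\dots,f_m)\in\C^{m+1}$ with $f_i^2=2s_i+h_0^2s_i^2$. It is irreducible, because the right-hand sides have the simple and distinct zeros $h_0=\pm2/k_i$, so that each sign can be changed separately by continuation. The points at which
\[
Q_h(s_i)=f_iP_h(s_i)\quad(1\le i\le m),\qquad (h_0+h_1)\Pi(h)\neq0
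\]
is solvable form a constructible subset. It suffices to show that this subset is infinite.

Take $h_0=1/\varepsilon$, the branches $\varepsilon f_i=(-1)^is_i\sqrt{1+2\varepsilon^2/s_i}$, and the zigzag of Lemma~\ref{lem:zigzag}. At $\varepsilon=0$ the equations read $\Ye(s_i)=(-1)^is_i\Yo(s_i)$. This is a square linear system for the coefficients of $\Yo$ and $\Ye-1$. The polynomials $\Ye\pm s\Yo$ are even, have degree at most $2r$, and equal $1$ at $0$. So the system has the unique solution
\[
\Ye+s\Yo=A(s^2),\qquad \Ye-s\Yo=B(s^2),
\]
where $A(x)=\prod_{i\text{ odd}}(1-x/s_i^2)$ and $B(x)=\prod_{i\text{ even}}(1-x/s_i^2)$.

We must show that this solution is $Y(c^0)$ for a vector $c^0$ as in Lemma~\ref{lem:zigzag}. The poles and zeros of $\varphi=B/A$ interlace, starting with a pole. So $\varphi$ is increasing between its poles, and $0<\varphi(\infty)<1=\varphi(0)$. The solutions $0,\beta_1,\dots,\beta_{r-1}$ of $\varphi=1$ and the solutions $\alpha_1,\dots,\alpha_r$ of $\varphi=-1$ thus satisfy $0<\alpha_1<\beta_1<\dots<\alpha_r$. With $\kappa=\varphi'(0)/2>0$ we get
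\[
\Ye=\prod_i(1-s^2/\alpha_i),\qquad \Yo=-\kappa s\prod_i(1-s^2/\beta_i).
\]
By the Hermite-Biehler and Routh theorems, the pair $(\imath\Yo(\imath\sigma),\Ye(\imath\sigma))$ has the form $Y(\tilde c)$ in the variable $\sigma$, with all $\tilde c_i>0$. Substitute $\sigma=-\imath s$ and conjugate by $\operatorname{diag}(-\imath,1)$. This gives $(\Yo,\Ye)^T=Y(c^0)$ with $c_i^0=(-1)^{i+1}\tilde c_i$.

Since $c$ is a local coordinate, $c^0$ is a simple solution at $\varepsilon=0$. It persists for small $\varepsilon\neq0$. There $P_h$ has degree $m-1$, so $\Pi(h)\neq0$, and $h_0+h_1=(1+c_1)/\varepsilon\neq0$.
\end{proof}

For odd $m$ the theorem gives a layer of $m+1$ cells, after one wave number is added.

\section{Conclusions and outlook}

We have studied the inverse problem for the one-dimensional Shortley-Weller Laplacian on complex grids. The continuous spectrum carries no information on the path between the end points. A generic discrete spectrum determines the grid up to exactly $N!$ choices. Node placement alone can make all eigenvalues exact. With $m$ cells it can also remove the reflection at almost any $m$ wave numbers, in exactly $(m+1)!$ ways, but almost never at $m+1$. Both counts come from the relations \eqref{eq:low}, which make every defect left by an escaping part of the grid lose a parameter.

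These are counting and existence results. They give no bound on the reflection between the chosen wave numbers, and none on the conditioning of the matrices. The grids of Section~\ref{sec:given} may double back, so they need not suit a multigrid solver.

Three questions remain open. The first is whether \eqref{eq:inverse} is solvable for all nonzero data, as Friedland's additive problem is. The second is whether the first-quadrant layer of Theorem~\ref{thm:layers}(b) persists when the wave numbers come close together. The third is whether the exact grid of Theorem~\ref{thm:exact}(b) can be chosen real and increasing for every $N$ when $R_z>0$, as it can for $N=3$.

\begin{thebibliography}{99}

\bibitem{S79} B.~Simon. The definition of molecular resonance curves by the method of exterior complex scaling. {\em Physics Letters A}, 71:211--214, 1979.

\bibitem{B94} J.-P. B\'erenger. A perfectly matched layer for the absorption of electromagnetic waves. {\em Journal of Computational Physics}, 114:185--200, 1994.

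\bibitem{CW94} W.~C. Chew and W.~H. Weedon. A 3D perfectly matched medium from modified Maxwell's equations with stretched coordinates. {\em Microwave and Optical Technology Letters}, 7:599--604, 1994.

\bibitem{RVZ10} B.~Reps, W.~Vanroose, and H.~bin Zubair. On the indefinite Helmholtz equation: complex stretched absorbing boundary layers, iterative analysis, and preconditioning. {\em Journal of Computational Physics}, 229:8384--8405, 2010. arXiv:0912.0180.

\bibitem{SW38} G.~H. Shortley and R.~Weller. The numerical solution of Laplace's equation. {\em Journal of Applied Physics}, 9:334--348, 1938.

\bibitem{RV12} B.~Reps and W.~Vanroose. Analyzing the wave number dependency of the convergence rate of a multigrid preconditioned Krylov method for the Helmholtz equation with an absorbing layer. {\em Numerical Linear Algebra with Applications}, 19:232--252, 2012. arXiv:1105.3047.

\bibitem{G04} G.~M.~L. Gladwell. {\em Inverse Problems in Vibration}. Kluwer, second edition, 2004.

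\bibitem{LC11} A.~Lovison and F.~Cardin. Finite mechanical proxies for a class of reducible continuum systems. arXiv:1107.4490, 2011.

\bibitem{DK99} V.~Druskin and L.~Knizhnerman. Gaussian spectral rules for the three-point second differences: I. {\em SIAM Journal on Numerical Analysis}, 37:403--422, 1999.

\bibitem{ADGK03} S.~Asvadurov, V.~Druskin, M.~N. Guddati, and L.~Knizhnerman. On optimal finite-difference approximation of PML. {\em SIAM Journal on Numerical Analysis}, 41:287--305, 2003.

\bibitem{DGK16} V.~Druskin, S.~G\"uttel, and L.~Knizhnerman. Near-optimal perfectly matched layers for indefinite Helmholtz problems. {\em SIAM Review}, 58:90--116, 2016.

\bibitem{GL06} M.~N. Guddati and K.-W. Lim. Continued fraction absorbing boundary conditions for convex polygonal domains. {\em International Journal for Numerical Methods in Engineering}, 66:949--977, 2006.

\bibitem{C19} A.~Chern. A reflectionless discrete perfectly matched layer. {\em Journal of Computational Physics}, 381:91--109, 2019.

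\bibitem{CM98} F.~Collino and P.~B. Monk. Optimizing the perfectly matched layer. {\em Computer Methods in Applied Mechanics and Engineering}, 164:157--171, 1998.

\bibitem{F77} S.~Friedland. Inverse eigenvalue problems. {\em Linear Algebra and its Applications}, 17:15--51, 1977.

\bibitem{CFK26} J.~Cobb, M.~Faust, and A.~Kretschmer. Inverse eigenvalue problems, Floquet isospectrality and the Hilbert--Chow morphism. arXiv:2601.09604, 2026.

\bibitem{BCM08} S.~Blanes, F.~Casas, and A.~Murua. On the linear stability of splitting methods. {\em Foundations of Computational Mathematics}, 8:357--393, 2008.

\bibitem{M76} D.~Mumford. {\em Algebraic Geometry I: Complex Projective Varieties}. Springer, 1976.

\bibitem{GH78} P.~Griffiths and J.~Harris. {\em Principles of Algebraic Geometry}. Wiley, 1978.

\bibitem{G59} F.~R. Gantmacher. {\em The Theory of Matrices}, volume~2. Chelsea, 1959.

\end{thebibliography}
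\end{document}
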